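# An Elementary Convergence Proof for $\ell_1-\ell_q$ Multiple Kernel Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rakotomamonjy, Flamary, Gasso and Canu solve the $\ell_1-\ell_q$ multi-task SVM problem by alternating SVM trainings with a closed-form update of the kernel weights. Their main theorem states that the iterates converge to the global minimizer for $1\le q\le2$. We give a short, self-contained proof, with no smoothing, no sensitivity analysis of SVMs and no stationarity argument. A single subgradient inequality is used twice: at a cluster point to show that the weights converge, and at an arbitrary point to show that the limit is optimal. The published argument relies on uniqueness of the minimizer and on optimality of fixed points, both of which can fail. Our proof needs neither.**

***Index Terms*—Multi-task learning, multiple kernel learning, mixed-norm, alternate optimization, convergence**

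## I. Introduction

Multi-Task Learning (MTL) trains several related models together. When each model is a combination of kernels, a mixed-norm penalty makes all tasks select the same few kernels. Rakotomamonjy et al. [1] proposed a very simple algorithm for the $\ell_1-\ell_q$ penalty: train one SVM per task, update the kernel weights by an explicit formula, and repeat. Their main result [1, Proposition 3] is that this scheme reaches the global minimizer.

Their proof follows Argyriou et al. [2]. It introduces auxiliary value functions and takes their continuity from the sensitivity analysis of SVMs. It deduces that cluster points are fixed points, and concludes by smoothness and strict convexity of the objective. However, the objective is not strictly convex, and it is not smooth where a weight vanishes, which is what happens at a sparse solution. There may be several minimizers, as well as fixed points that are not optimal.

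Our aim is to prove the theorem directly, for the same algorithm, every $1\le q\le 2$ and the whole sequence of iterates. We use no value functions and do not study fixed points. Apart from the dual form of the Hinge loss, our tools are compactness, Taylor's formula, Hölder's inequality and the inequality between arithmetic and geometric means. The proof is about as long as the published one, but it imports no result from kernel learning and covers the cases which that argument misses. We know of no other complete proof.

Section II presents the problem and related works. Section III states the results, and Section IV gives examples that explain their form. Conclusions are in Section V and the main proofs in the appendix.

## II. Multi-task kernel selection framework

### A. Framework

There are $T$ tasks with data $(x_{i,t},y_{i,t})_{i=1}^{n_t}$, $y_{i,t}=\pm1$, and $M$ kernels $K_k$ with reproducing kernel Hilbert spaces $\mathcal H_k$. The unknown is $f=(f_{t,k})$ with $f_{t,k}\in\mathcal H_k$. We write $m$ for a pair $(t,k)$ and set $\langle f,h\rangle=\sum_m\langle f_m,h_m\rangle$. For $C>0$ and $1\le q\le2$, the loss and the penalty are

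$$L(f)=\min_{b\in\mathbb R^T}C\sum_{t,i}\Big[1-y_{i,t}\Big(\sum_kf_{t,k}(x_{i,t})+b_t\Big)\Big]_+,\qquad \Omega(f)=\sum_k\Big(\sum_t\|f_{t,k}\|^q\Big)^{1/q}.$$

We put $S=L+\Omega^2$ and $s=(2-q)/q$. The problem considered in [1] is to minimize

$$R(d,f)=L(f)+\sum_m\frac{\|f_m\|^2}{d_m}\quad\text{over } f \text{ and } d\in D=\Big\{d\ge0:\sum_k\|d_{\cdot,k}\|_{1/s}\le1\Big\}.\tag{1}$$

Here $0/0=0$ and $a/0=\infty$ for $a>0$. Note that $d_m\le1$ on $D$.

Let $g_{t,k}(\alpha)=\sum_i\alpha_{i,t}y_{i,t}K_k(x_{i,t},\cdot)$, which depends only on $\alpha_t$. Linear programming duality gives the usual dual form of the loss,

$$L(f)=2\max_{\alpha\in\mathcal A_1\times\dots\times\mathcal A_T}\big\{1^{\mathrm T}\alpha-\langle g(\alpha),f\rangle\big\},\tag{2}$$

where $\mathcal A_t=\{\alpha_t\in[0,C/2]^{n_t}:\sum_i\alpha_{i,t}y_{i,t}=0\}$. The box is written $[0,C]$ in [1], which only rescales $C$.

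A task with a single label has zero loss and $\mathcal A_t=\{0\}$. Its functions stay zero throughout the algorithm and do not affect the other tasks, so we discard such tasks. We then have:

(H) *Each $\mathcal A_t$ is a polytope on which $1^{\mathrm T}\alpha_t$ takes a positive value.*

Our proofs use only (2) and (H), so they hold for any polytopes satisfying (H), with $L$ defined by (2). We will use this freedom once.

### B. Related convergence results

Most analyses keep the weights away from zero. Argyriou et al. [2] perturb the objective, and Daubechies et al. [3] smooth the weights of iteratively reweighted least squares. For a single task, the closed-form update also appears in Xu et al. [4] and Kloft et al. [5]. The convergence proof in [5] concerns non-sparse $\ell_p$ constraints with $p>1$.

Two works are closer to ours. Yu [6] studies multiplicative updates for optimal design and points out the problem of suboptimal fixed points on the boundary. He proves that cluster points are optimal under strict concavity and nonsingularity assumptions. Straszak and Vishnoi [7] analyze a damped reweighted least squares method with the potential $\sum_m u_m\log d_m$, where $u$ is an optimum.

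For $q=1$, our potential is theirs, but centered at a cluster point in the manner of Csiszár and Tusnády [8]. Square-summability of the steps is used as in [3]. Obtaining optimality by telescoping a multiplicative update is a classical device; see Chen and So [9] for a recent instance. The fact that a slightly perturbed linear program has its solutions on the original optimal face goes back to Mangasarian and Meyer [10]. What we add is the potential for mixed-norms, the observation that it works without damping and before its center is known to be optimal, and the treatment of vanishing tasks.

## III. Alternate optimization for jointly sparse multi-task SVM

### A. Variational form of the penalty

For a matrix $z\ge0$, let $Z_k=\|z_{\cdot,k}\|_q$, and let $\Sigma=\{z\ge0:\sum_kZ_k=1\}$. For $f\ne0$, define the profile $z(f)\in\Sigma$ and the associated weights by

$$z_m(f)=\frac{\|f_m\|}{\Omega(f)},\qquad d_{t,k}(z)=z_{t,k}^{2-q}Z_k^{q-1}.\tag{3}$$

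With $0^0=1$, the map $d(\cdot)$ is continuous on $\Sigma$. The following formula is [1, Proposition 1], which extends Micchelli and Pontil [11]. We include the standard proof by Hölder's inequality.

*Proposition 1:* For $f\ne0$, the minimum of $\sum_m\|f_m\|^2/d_m$ over $D$ equals $\Omega(f)^2$ and is attained at $d(z(f))$.

*Proof:* Let $Q_k=\sum_t\|f_{t,k}\|^2/d_{t,k}$, which we may assume finite. Since $1/q=1/2+s/2$, Hölder's inequality gives

$$\Big(\sum_t\|f_{t,k}\|^q\Big)^{1/q}\le Q_k^{1/2}\,\|d_{\cdot,k}\|_{1/s}^{1/2}.$$

Summing over $k$ and applying Cauchy–Schwarz yields $\Omega(f)^2\le\sum_kQ_k$. For $d=d(z(f))$, we have $\|d_{\cdot,k}\|_{1/s}=Z_k$ and $Q_k=\Omega(f)^2Z_k$, so $d\in D$ and equality holds. ∎

### B. The algorithm and its convergence

Starting from $d^0$, the algorithm of [1] repeats two steps for $v=1,2,\dots$

(i) Train one SVM per task:

$$\alpha_t^v=\operatorname*{argmax}_{\alpha_t\in\mathcal A_t}\Big\{1^{\mathrm T}\alpha_t-\frac12\sum_kd_{t,k}^{v-1}\|g_{t,k}(\alpha)\|^2\Big\},\tag{4}$$

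and set $g^v=g(\alpha^v)$ and $f_m^v=d_m^{v-1}g_m^v$.

(ii) Update the weights: $z^v=z(f^v)$ and $d^v=d(z^v)$.

As in [1], we assume that **all Gram matrices $[K_k(x_{i,t},x_{j,t})]_{i,j}$ are positive definite and all entries of $d^0$ are positive**. We may suppose that $d^0\in D$, because one iteration makes the weights feasible and keeps them positive.

*Proposition 2:* For every $v\ge1$, all $f_m^v$ are non-zero and all $d_m^v$ are positive. Moreover, for every $h$,

$$R(d^{v-1},h)\ge S(f^v)+\|h-f^v\|^2,\tag{5}$$

$$S(h)-S(f^v)\ge2\Big(\Omega(h)\,\Omega(f^v)-\sum_m\|g_m^v\|\,\|h_m\|\Big).\tag{6}$$

*Proof:* Both inequalities follow from the fact that $-2g^v$ is a subgradient of $L$ at $f^v$. See Appendix A. ∎

We can now state the main theorem.

*Proposition 3:* For every $1\le q\le2$, the whole sequence $(d^v,f^v)$ converges, and its limit is a global minimizer of problem (1). In particular, when the minimizer is unique, the sequence converges to it.

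*Proof:* We show in turn that the weights converge, that the dual variables converge, and that the limit is optimal. See Appendix B. ∎

As in [1], the biases are not part of $f$, but they cause no difficulty. If task $t$ has $r$ positive examples, its optimal biases form the interval between the $r$-th and $(r+1)$-th smallest of the numbers $y_{i,t}-\sum_kf_{t,k}(x_{i,t})$. The endpoints are continuous in $f$. Hence every cluster point of the biases is optimal, and the midpoints of these intervals converge.

## IV. Examples

In these examples $C=2$, and each task has two points with opposite labels.

### A. Several minimizers and suboptimal fixed points

Take one task and two kernels, with Gram matrices $I$ and $\kappa I$, $\kappa\ge1$. It suffices to consider $d_1+d_2=1$, where $\min_fR(d,f)=2/(d_1+\kappa d_2)$.

For $\kappa=1$, every such $d$ is optimal. So "the minimizer" in [1] must in general be read as "a minimizer".

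For $\kappa=2$, the point $d=(1,0)$ is fixed by the algorithm and has value $2$, while the optimum is $1$. So a pair that is optimal in each block need not be a minimizer, contrary to the last step of the proof in [1]. This also shows that the non-zero initialization required there must be understood entrywise.

### B. A vanishing task

Take $q=1$, two tasks and one kernel, with Gram matrices $I$ and $I/4$. Then $\alpha_t^v=(1,1)$ for both tasks, and $d_2^v/d_1^v$ is halved at each iteration. The second task loses all its weight, and its limiting problem (4) is no longer strictly concave. Step 2 of the proof deals with this situation.

## V. Conclusion

We have shown by elementary means that the alternate optimization algorithm of [1] converges to a global minimizer, whether or not that minimizer is unique. Inequality (6) yields both the convergence of the weights and the optimality of the limit. Positive definiteness serves only to keep the weights positive and to control the dual variables. Singular Gram matrices, which arise in linear feature selection, are outside the theorem of [1] and are not treated here.

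## VI. Appendix

### A. Proof of Proposition 2

The first-order condition for (4) says that $\alpha_t^v$ maximizes over $\mathcal A_t$ the linear form

$$\alpha_t\mapsto1^{\mathrm T}\alpha_t-\sum_k\langle g_{t,k}(\alpha),f_{t,k}^v\rangle.\tag{7}$$

If $\alpha_t^v=0$, this form is $1^{\mathrm T}\alpha_t$ and its maximum is $0$, contrary to (H). So $\alpha_t^v\ne0$, and positive definiteness gives $g_m^v\ne0$ for all $m$. By induction, $f_m^v\neq0$ and $d_m^v>0$.

By (7), $\alpha^v$ attains the maximum in (2) at $f^v$. Hence, for every $h$,

$$L(h)\ge L(f^v)+2\langle g^v,f^v-h\rangle.\tag{8}$$

Adding $\sum_m\|h_m\|^2/d_m^{v-1}$ and completing the square gives

$$R(d^{v-1},h)\ge R(d^{v-1},f^v)+\sum_m\frac{\|h_m-f_m^v\|^2}{d_m^{v-1}}.$$

This implies (5), by Proposition 1 and $d_m^{v-1}\le1$.

Proposition 1 also gives $\langle g^v,f^v\rangle=\sum_m\|f_m^v\|^2/d_m^{v-1}\ge\Omega(f^v)^2$. Thus (8) yields

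$$S(h)-S(f^v)\ge\Omega(h)^2+\Omega(f^v)^2-2\sum_m\|g_m^v\|\,\|h_m\|,$$

and (6) follows from $a^2+b^2\ge2ab$. ∎

### B. Proof of Proposition 3

Put $w_{t,k}^v=z_{t,k}^v/d_{t,k}^v=(z_{t,k}^v/Z_k^v)^{q-1}$. The definitions give

$$\frac{\|g_m^v\|}{\Omega(f^v)}=\frac{z_m^v}{d_m^{v-1}}=w_m^v\,\frac{d_m^v}{d_m^{v-1}}.\tag{9}$$

**Step 1: the weights converge.** Apply (5) with $h$ the previous iterate, and then with $h=0$:

$$S(f^v)\ge S(f^{v+1})+\|f^{v+1}-f^v\|^2,\qquad S(f^1)<S(0).$$

The iterates lie in a finite-dimensional space. There $S$ is continuous, and it is coercive because $L$ dominates an affine function. So the iterates stay in a compact set that excludes $0$, on which $z(\cdot)$ is Lipschitz. Therefore

$$\sum_v\|z^{v+1}-z^v\|^2<\infty.\tag{10}$$

Let $\bar f$ be a cluster point of $(f^v)$, and put $u=z(\bar f)$ and $U_k=\|u_{\cdot,k}\|_q$. Since $S(\bar f)\le S(f^{v+1})$, inequality (6) with $h=\bar f$, combined with (9), gives

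$$\sum_m\frac{u_m}{d_m^v}\,z_m^{v+1}\ge1.\tag{11}$$

Omitting all terms with $u_m=0$ or $U_k=0$, define

$$\Phi(z)=\sum_mu_m\log\frac{z_m}{u_m}\quad(q=1),\qquad\Phi(z)=\sum_k\frac{U_k}{q-1}\log\frac{\sum_tu_{t,k}z_{t,k}^{q-1}}{U_k^q}\quad(q>1).$$

This function is smooth near $u$, and continuous on $\Sigma$ if we allow the value $-\infty$. It has two properties.

(a) *On $\Sigma$ we have $\Phi\le0$, with equality exactly at $u$.* For $q=1$ this follows from $\log a\le a-1$. For $q>1$, Hölder's inequality $\sum_tu_{t,k}z_{t,k}^{q-1}\le U_kZ_k^{q-1}$ gives $\Phi(z)\le\sum_kU_k\log(Z_k/U_k)\le0$. Equality forces $Z_k=U_k$ for all $k$ and proportional columns, that is, $z=u$.

(b) *At every positive $z\in\Sigma$, we have $\nabla\Phi(z)\cdot z=1$ and $\partial_m\Phi(z)\ge u_m/d_m(z)$.* For $q=1$ this is immediate. For $q>1$ it follows from $\sum_kU_k=1$ and the same Hölder inequality, since for $U_k>0$

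$$\partial_{t,k}\Phi(z)=\frac{U_k\,u_{t,k}\,z_{t,k}^{q-2}}{\sum_\tau u_{\tau,k}z_{\tau,k}^{q-1}}\ge\frac{u_{t,k}}{z_{t,k}^{2-q}Z_k^{q-1}}.$$

By (b) and (11), $\Phi$ does not decrease to first order:

$$\nabla\Phi(z^v)\cdot(z^{v+1}-z^v)\ge0.\tag{12}$$

Fix a ball around $u$ on which $\Phi$ has bounded second derivatives. By (a) and compactness, $\Phi(z)\to0$ on $\Sigma$ forces $z\to u$. In view of (10), there is thus $\delta>0$ such that, for large $v$, $\Phi(z^v)>-\delta$ places both $z^v$ and $z^{v+1}$ in this ball.

Let $\phi_v=\max\{\Phi(z^v),-\delta\}$. For some constant $c$ and all large $v$,

$$\phi_{v+1}\ge\phi_v-c\,\|z^{v+1}-z^v\|^2.$$

This is trivial if $\phi_v=-\delta$, and otherwise it follows from (12) and Taylor's formula. By (10), the bounded sequence $\phi_v$ converges. Its limit is $0$, because $u$ is a cluster point of $(z^v)$. Hence $z^v\to u$ and $d^v\to\bar d=d(u)$.

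**Step 2: the dual variables converge.** Fix a task $t$. Every cluster point of $(\alpha_t^v)$ solves (4) with the weights $\bar d$. If $\bar d_{t,\cdot}\ne0$, that problem is strictly concave, so $\alpha_t^v$ converges.

Suppose now that $\bar d_{t,\cdot}=0$. Then $f_{t,k}^v\to0$ for all $k$, so the form (7) tends to $1^{\mathrm T}\alpha_t$. Let $\mathcal B$ be the face of $\mathcal A_t$ on which $1^{\mathrm T}\alpha_t$ is maximal. For large $v$, none of the finitely many vertices outside $\mathcal B$ maximizes (7), and so $\alpha_t^v\in\mathcal B$. By (H), $0\notin\mathcal B$, so the norms $\|g_{t,k}^v\|$ are bounded away from zero.

If $q>1$, choose $k$ with $U_k>0$. As $z_{t,k}^v\le d_{t,k}^v\to0$, we have $w_{t,k}^v\to0$. Then (9) gives $d_{t,k}^v/d_{t,k}^{v-1}\to\infty$, which is impossible for a bounded positive sequence.

So $q=1$. Consider the normalized weights $e_k^v=d_{t,k}^v/\sum_ld_{t,l}^v$. By (9), $e_k^v$ is proportional to $e_k^{v-1}\|g_{t,k}^v\|$. Since $1^{\mathrm T}\alpha_t$ is constant on $\mathcal B$, rescaling the weights does not change the solution of (4) over $\mathcal B$. From some index on, $(\alpha_t^v,e^v)$ is therefore a run of the same algorithm for a single task with polytope $\mathcal B$, which satisfies (H). By Step 1, $e^v$ converges. Its limit sums to one, so strict concavity again shows that $\alpha_t^v$ converges.

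**Step 3: the limit is optimal.** By Step 2, $g^v$ has a limit $\bar g$. Hence $f_m^v=d_m^{v-1}g_m^v$ converges, necessarily to $\bar f_m$.

Multiply (9) over $v=1,\dots,N$. The ratios of weights telescope and $d_m^N\le1$, so the inequality of arithmetic and geometric means gives

$$\Big(\prod_{v=1}^N\frac{\|g_m^v\|}{\Omega(f^v)}\Big)^{1/N}\le(d_m^0)^{-1/N}\,\frac1N\sum_{v=1}^Nw_m^v.$$

Letting $N\to\infty$, we obtain $\|\bar g_m\|/\Omega(\bar f)\le\liminf_N\frac1N\sum_{v\le N}w_m^v$.

Each column of $w^v$ has unit norm in the dual of $\ell_q$, so $\sum_mw_m^v\|h_m\|\le\Omega(h)$ for every $h$ and $v$. Consequently,

$$\sum_m\|\bar g_m\|\,\|h_m\|\le\Omega(\bar f)\,\Omega(h).$$

Passing to the limit in (6) now gives $S(h)\ge S(\bar f)$. By Proposition 1, for every $d\in D$ and every $h$,

$$R(d,h)\ge S(h)\ge S(\bar f)=R(\bar d,\bar f).\qquad∎$$

## References

[1] A. Rakotomamonjy, R. Flamary, G. Gasso, and S. Canu, "$\ell_p-\ell_q$ penalty for sparse linear and sparse multiple kernel multitask learning," *IEEE Trans. on Neural Networks*, vol. 22, no. 8, 2011.

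[2] A. Argyriou, T. Evgeniou, and M. Pontil, "Convex multi-task feature learning," *Machine Learning*, vol. 73, no. 3, pp. 243–272, 2008.

[3] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk, "Iteratively reweighted least squares minimization for sparse recovery," *Commun. Pure Appl. Math.*, vol. 63, no. 1, 2010.

[4] Z. Xu, R. Jin, H. Yang, I. King, and M. R. Lyu, "Simple and efficient multiple kernel learning by group lasso," in *Proceedings of the 27th International Conference on Machine Learning*, 2010.

[5] M. Kloft, U. Brefeld, S. Sonnenburg, and A. Zien, "Non-sparse regularization for multiple kernel learning," arXiv:1003.0079, 2010.

[6] Y. Yu, "Monotonic convergence of a general algorithm for computing optimal designs," *Annals of Statistics*, vol. 38, no. 3, pp. 1593–1606, 2010.

[7] D. Straszak and N. K. Vishnoi, "IRLS and slime mold: equivalence and convergence," arXiv:1601.02712, 2016.

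[8] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, Suppl. 1, pp. 205–237, 1984.

[9] H. Chen and A. M.-C. So, "On the iterate convergence of Bregman projected gradient method," arXiv:2608.05035, 2026.

[10] O. L. Mangasarian and R. R. Meyer, "Nonlinear perturbation of linear programs," *SIAM Journal on Control and Optimization*, vol. 17, no. 6, 1979.

[11] C. Micchelli and M. Pontil, "Learning the kernel function via regularization," *Journal of Machine Learning Research*, vol. 6, pp. 1099–1125, 2005.
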